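\documentclass[letterpaper]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathtools}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\wC}{\mathrm{wC}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}

\allowdisplaybreaks

\title[The sharp dimension of weak centroids]{The sharp dimension of centroids for weak optimal transport with barycentric cost}
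\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{49Q22, 60G42, 28A78}
\keywords{Weak optimal transport, Wasserstein barycenter, Convex order, Hausdorff dimension}

\begin{document}

\begin{abstract}
We study the regularity of centroids of $N$ measures on a convex domain in $\RR^d$ for weak optimal transport with barycentric cost of exponent $p\in(1,\infty)$. Here $M$ of the measures are transported to the centroid, and the centroid is transported to the other $K=N-M\geq1$. If these $K$ measures are absolutely continuous, then every centroid that is maximal in convex order vanishes on the interior sets of zero $\lceil d/K\rceil$-dimensional Hausdorff measure. The exponent is sharp: whenever $d,M,K\geq2$, there are smooth densities whose centroid is unique and lives on finitely many planes of dimension $\lceil d/K\rceil$. For $p=2$ and compact domains, there is an open set of data for which every centroid has a singular part of this dimension. On $\RR^d$, absolutely continuous data always have an absolutely continuous centroid if and only if $M\leq1$, $K=1$ or $d=1$.
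\end{abstract}

\maketitle

\section{Introduction}
\subsection{From Wasserstein centroids to weak centroids}
Let $\Omega\subseteq\RR^d$ be closed and convex with non-empty interior, let $p\in(1,\infty)$, and let $\mathcal P_p(\Omega)$ denote the probability measures on $\Omega$ with finite $p$-th moment. Given $\mu_1,\dots,\mu_N\in\mathcal P_p(\Omega)$ and positive weights $\lambda_1,\dots,\lambda_N$ of sum one, a \textit{Wasserstein centroid} is a minimizer of
\[
\nu\mapsto\sum_{l=1}^N\lambda_lW_p^p(\mu_l,\nu),
\]
where $W_p$ is the $p$-Wasserstein distance. As in \cite{krannich}, we keep the word barycenter for the mean $\EE[\kappa]$ of a measure $\kappa$. A central feature of Wasserstein centroids is that they inherit regularity from the data.

\begin{thm}\cite[Thm 5.1]{agueh}\label{acthm}
Let $p=2$, $\Omega=\RR^d$ and suppose that $\mu_1$ has a density bounded by $L$. Then the Wasserstein centroid has a density bounded by $\lambda_1^{-d}L$.
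\end{thm}

For $p\neq2$, absolute continuity of the centroid is due to Brizzi, Friesecke and Ried \cite{bfr} and to Brizzi and Portinale \cite{bp}. The latter also show that one bounded density no longer gives a bounded centroid.

The \textit{weak optimal transport problem with barycentric cost} of Gozlan, Roberto, Samson and Tetali \cite{grst} is
\[
\T_p(\beta|\alpha)\coloneqq\inf\big\{\EE\big|X-\EE[Y|X]\big|^p:\ X\sim\alpha,\ Y\sim\beta\big\}.
\]
It is closely tied to the following order.

\begin{definition}
Two finite measures with finite first moments are in \textit{convex order}, $\alpha\cx\beta$, if $\int f\,\dd\alpha\leq\int f\,\dd\beta$ for all convex $f:\RR^d\to\RR$.
\end{definition}

It suffices to test Lipschitz convex functions. By Strassen's theorem \cite{strassen}, two probability measures satisfy $\alpha\cx\beta$ exactly when they have a \textit{martingale coupling}, that is, one with $\EE[Y|X]=X$. We will use two standard descriptions of $\T_p$.

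\begin{thm}\cite[Prop 1.1]{gj},\cite[Thm 2.1]{acj}\label{projthm}
For $\alpha,\beta\in\mathcal P_p(\RR^d)$ the infimum defining $\T_p(\beta|\alpha)$ is attained, and
\[
\T_p(\beta|\alpha)=\min_{\eta\cx\beta}W_p^p(\alpha,\eta).
\]
\end{thm}

\begin{thm}\cite[Thm 2.11]{grst}\label{dualthm}
Set $Qf(x)\coloneqq\inf_{y\in\RR^d}\{f(y)+\frac12|x-y|^2\}$. For compactly supported probability measures $\alpha,\beta$,
\[
\tfrac12\T_2(\beta|\alpha)=\sup\Big\{\int Qf\,\dd\alpha-\int f\,\dd\beta:\ f:\RR^d\to\RR\text{ convex and Lipschitz}\Big\}.
\]
\end{thm}

Since $\T_p$ is asymmetric, a measure can enter a centroid problem on either side. Krannich \cite{krannich} introduced, for compact $\Omega$, the \textit{weak centroid problem}
\begin{equation}\label{wc}
\wC(\mu_1,\dots,\mu_N)\coloneqq\inf_{\nu\in\mathcal P_p(\Omega)}\ \sum_{i=1}^M\lambda_i\T_p(\nu|\mu_i)+\sum_{j=M+1}^N\lambda_j\T_p(\mu_j|\nu),
\end{equation}
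whose minimizers are the \textit{weak centroids}. That work studies existence, a multi-marginal formulation and duality. It also observes that minimizers are not unique: the value of \eqref{wc} is zero at every $\nu$ with $\mu_i\cx\nu\cx\mu_j$ for all $i\leq M<j$.

The case $M=0$, $p=2$ goes back to Cazelles, Tobar and Fontbona \cite{ctf}. There a Dirac mass is always a minimizer, which leads these authors to ask when non-trivial minimizers exist and what can be said, for $d\geq2$, about the top of the set of minimizers. Beyond $N=2$, we are not aware of any counterpart of Theorem \ref{acthm} for \eqref{wc}.

\subsection{Notation, contributions and plan of the manuscript}
Throughout, $0\leq M<N$ and
\begin{equation}\label{k}
K\coloneqq N-M,\qquad k\coloneqq\lceil d/K\rceil.
\end{equation}
The index $i$ runs over $1,\dots,M$ and the index $j$ over $M+1,\dots,N$. We call the $\mu_i$ \textit{lower} and the $\mu_j$ \textit{upper} marginals. A weak centroid is \textit{maximal} if no other weak centroid dominates it in convex order. We write $|A|$ for Lebesgue measure, $\mathcal H^k$ for Hausdorff measure, $B(x,r)$ for open balls and $\bar B_r$ for closed balls around the origin. The constant $C_d$ depends only on $d$ and may change from line to line.

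In this manuscript we show that Theorem \ref{acthm} fails for weak centroids, and we find the statement that replaces it.

Section 2 describes all minimizers. If the upper marginals are absolutely continuous, the weak centroids form an interval for the convex order whose upper ends are again absolutely continuous (Theorem \ref{intervalthm}). Every weak centroid lies below a maximal one.

Section 3 contains the regularity theorem, Theorem \ref{mainthm}. If the upper marginals are absolutely continuous, then every maximal weak centroid $\bar\nu$ vanishes on the $\mathcal H^k$-null subsets of $\inter\Omega$. If their densities are bounded by $L$ and their supports have diameter at most $D$, then
\[
\bar\nu\big(B(x,r)\cap\inter\Omega\big)\leq C_dKLD^{d-k}r^k.
\]
This bound is independent of $p$, of the weights and of the lower marginals. We make no claim about mass on $\partial\Omega$. The theorem follows from a result about the convex order alone (Proposition \ref{mainprop}), which applies to every maximal common lower bound of $K$ absolutely continuous measures.

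Section 4 shows that $k$ cannot be improved. For all $d,M,K\geq2$ and all $p$, we construct smooth densities whose weak centroid is unique and $k$-dimensional (Theorem \ref{examplethm}). For $\Omega=\RR^d$ this gives a complete answer (Corollary \ref{classcor}): the dimension that absolutely continuous data guarantee for some weak centroid is
\[
d\quad\text{if }M\leq1,\qquad\qquad\lceil d/K\rceil\quad\text{if }M\geq2.
\]
The singularities are also stable. For $p=2$, compact $\Omega$ and $d,M,K\geq2$, there is a total variation neighbourhood of smooth data in which every weak centroid gives a fixed positive mass to a $k$-rectifiable set (Theorem \ref{stablethm}). The proof of this last result is in the appendix.

The covering argument in Section 3 uses a version, for convex functions, of Macbeath regions and their engulfing property \cite{macbeath,elr}. It is close in spirit to the work of Caravenna and Daneri \cite{cd} on Lebesgue measure along the faces of a convex function. It needs neither dual optimizers nor the convex pavings of martingale transport \cite{gkl,dmt}.

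\section{Basics about the set of weak centroids}
Gluing two optimal couplings to a Markov chain $(X,Y,Y')$ and writing
\[
X-\EE[Y'|X]=\big(X-\EE[Y|X]\big)+\EE\big[Y-\EE[Y'|Y]\,\big|\,X\big]
\]
shows that $\T_p^{1/p}$ satisfies the triangle inequality. Moreover $\T_p\leq W_p^p$, and $\T_p(\beta|\alpha)=0$ exactly when $\alpha\cx\beta$. Hence $\T_p(\beta|\alpha)$ is $W_p$-continuous, non-decreasing in $\alpha$ and non-increasing in $\beta$ for the convex order.

\begin{lma}\label{existlma}
Let $\mu_1,\dots,\mu_N\in\mathcal P_p(\Omega)$. Then \eqref{wc} has a minimizer, and every minimizer is dominated in convex order by a maximal one.
\end{lma}
\begin{proof}
If $(Z,Y)$ is optimal for $\T_p(\mu_N|\nu)$, then $\|Z\|_{L^p}\leq\T_p(\mu_N|\nu)^{1/p}+\|Y\|_{L^p}$. The sublevel sets of the functional in \eqref{wc} thus have bounded $p$-th moments and are relatively compact for $W_1$.

They are also closed. Indeed, let $\alpha_n\to\alpha$ and $\beta_n\to\beta$ in $W_1$ with bounded $p$-th moments. The minimizers $\eta_n\cx\beta_n$ from Theorem \ref{projthm} subconverge in $W_1$ to some $\eta\cx\beta$, and $W_p$ is lower semicontinuous. So $\T_p(\beta|\alpha)\leq\liminf\T_p(\beta_n|\alpha_n)$.

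The weak centroids therefore form a non-empty $W_1$-compact set. Among those that dominate a given one, maximize $\int\sqrt{1+|x|^2}\,\dd\nu$. The maximizer is maximal by Strassen's theorem and strict convexity.
\end{proof}

We measure the concentration of a probability measure $\mu$ by
\[
\omega_\mu(s)\coloneqq\sup\{\mu(A):|A|\leq s\}.
\]
If $\mu$ is absolutely continuous, then $\omega_\mu(s)\to0$ as $s\to0$. If its density is at most $L$, then $\omega_\mu(s)\leq Ls$. Let $c(u)\coloneqq|u|^p/p$, with Legendre transform $c^*$. For $p=2$ the next lemma reflects the expansion property of forward projections found by Kim and Ruan \cite{kr}.

\begin{lma}\label{forwardlma}
Let $\mu,\nu\in\mathcal P_p(\RR^d)$, let $(Z,Y)$ be optimal for $\T_p(\mu|\nu)$, and set $U\coloneqq Z-\EE[Y|Z]$.
\begin{enumerate}
\item There is a proper lower semicontinuous convex function $g$ such that almost surely $\nabla c(U)\in\partial g(Y)\cap\partial g(Z-U)$.
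\item If $\mu$ is absolutely continuous, then $Y+U=S(Y)$ for a map $S$, and $\hat\mu\coloneqq S_\#\mu$ satisfies $\omega_{\hat\mu}\leq\omega_\mu$.
\end{enumerate}
\end{lma}
\begin{proof}
(1) Let $(Z,Y')$ be another coupling of $\nu$ and $\mu$. Its mixture with $(Z,Y)$, with weights $s$ and $1-s$, has cost $\EE|U-s\EE[Y'-Y|Z]|^p$. Differentiating at $s=0$ gives $\EE\langle\nabla c(U),Y'\rangle\leq\EE\langle\nabla c(U),Y\rangle$.

Since $U$ is a function of $Z$, the gluing lemma shows that $(Y,\nabla c(U))$ maximizes the correlation among all couplings of its marginals. These have finite moments of order $p$ and $p/(p-1)$. Hence $\nabla c(U)\in\partial g(Y)$ for some convex $g$ \cite[Thm 5.10]{villani}. The set $\{y:\nabla c(U)\in\partial g(y)\}$ is closed, convex and determined by $Z$, so it also contains $\EE[Y|Z]=Z-U$.

(2) By Alexandrov's theorem, $\mu$ is concentrated on a Borel set $A_0$ where $g$ is twice differentiable. There we set $S\coloneqq\id+\nabla c^*\circ\nabla g$. If $S(y)=S(y')$, the displacements $u=S(y)-y$ and $u'=S(y')-y'$ satisfy
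\[
0\leq\langle y-y',\nabla c(u)-\nabla c(u')\rangle=-\langle u-u',\nabla c(u)-\nabla c(u')\rangle.
\]
Thus $u=u'$, and $S$ is injective.

Where $\nabla g=0$ we have $S=\id$. Elsewhere $\det DS=\det(I+D^2c^*(\nabla g)D^2g)\geq1$, as both matrices in the product are positive semidefinite. The area formula \cite[Sec 5.5]{ags} gives $|S(A)|\geq|A|$ for Borel $A\subseteq A_0$. Hence $\hat\mu(A')=\mu(A_0\cap S^{-1}(A'))\leq\omega_\mu(|A'|)$ for all Borel $A'$.
\end{proof}

For $M=0$ and $p=2$, the following description of the minimizers is contained in \cite[Sec 3.1]{ctf}.

\begin{thm}\label{intervalthm}
Let $\mu_1,\dots,\mu_N\in\mathcal P_p(\Omega)$ and let the upper marginals be absolutely continuous. Then there are $\check\mu_i\in\mathcal P_p(\Omega)$ and $\hat\mu_j\in\mathcal P_p(\RR^d)$ with $\omega_{\hat\mu_j}\leq\omega_{\mu_j}$ such that $\nu\in\mathcal P_p(\Omega)$ is a weak centroid if and only if
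\begin{equation}\label{interval}
\check\mu_i\cx\nu\cx\hat\mu_j\qquad\text{for all }i\leq M<j.
\end{equation}
Every weak centroid has a martingale coupling $(Z,\hat Y_j)$ with $\hat\mu_j$ that satisfies $|\hat Y_j-Z|\leq\diam\supp\mu_j$.
\end{thm}
\begin{proof}
Fix a weak centroid $\nu$ and optimal couplings $(X_i,Z)$ and $(Z,Y_j)$. Let $T_i(X_i)\coloneqq\EE[Z|X_i]$ and $\check\mu_i\coloneqq(T_i)_\#\mu_i$. Let $S_j$ and $\hat\mu_j$ be given by Lemma \ref{forwardlma}, and set $\hat Y_j\coloneqq S_j(Y_j)$. Then $\hat Y_j-Z=Y_j-\EE[Y_j|Z]$. This proves \eqref{interval} for $\nu$, as well as the bound on $|\hat Y_j-Z|$.

If $\nu'\in\mathcal P_p(\Omega)$ satisfies \eqref{interval}, then
\[
\T_p(\nu'|\mu_i)\leq W_p^p(\mu_i,\check\mu_i)\leq\T_p(\nu|\mu_i),\qquad
\T_p(\mu_j|\nu')\leq W_p^p(\hat\mu_j,\mu_j)\leq\T_p(\mu_j|\nu),
\]
so $\nu'$ is a weak centroid.

It remains to show that any other weak centroid $\nu'$ produces the same maps. Denote its maps by $T_i',S_j'$, and set $\nu''\coloneqq\frac12(\nu+\nu')$ and $\hat\mu_j''\coloneqq\frac12(\hat\mu_j+\hat\mu_j')$. Averaging the couplings gives
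\begin{align*}
\T_p(\nu''|\mu_i)&\leq\int\big|\id-\tfrac12(T_i+T_i')\big|^p\,\dd\mu_i\leq\tfrac12\T_p(\nu|\mu_i)+\tfrac12\T_p(\nu'|\mu_i),\\
\T_p(\mu_j|\nu'')&\leq W_p^p(\hat\mu_j'',\mu_j)\leq\tfrac12\int\big(|S_j-\id|^p+|S_j'-\id|^p\big)\,\dd\mu_j\\
&=\tfrac12\T_p(\mu_j|\nu)+\tfrac12\T_p(\mu_j|\nu').
\end{align*}
By minimality these are all equalities. Strict convexity yields $T_i=T_i'$. The average of the two plans induced by $S_j$ and $S_j'$ is optimal for $W_p(\mu_j,\hat\mu_j'')$. As $\mu_j$ is absolutely continuous, this plan is induced by a map \cite{gm}, so $S_j=S_j'$.
\end{proof}

\begin{rmk}
We do not require $\hat\mu_j$ to be supported in $\Omega$, since forward projections can leave a compact domain. For the same reason we do not use the multi-marginal identity \cite[Prop 3.2]{krannich}, which can fail there. Take the unit disc, $M=N=2$, $p=2$, equal weights and $\mu_i=\frac12(\delta_{e_i}+\delta_{-e_i})$. No other measure on the disc dominates $\mu_i$, so the multi-marginal value is $\frac12$. However, the uniform measure on the points $(\pm1,\pm1)/\sqrt2$ has cost $(1-1/\sqrt2)^2$ in \eqref{wc}.
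\end{rmk}

\subsection{The cases $M=0$ and $M=1$}
With at most one lower marginal, no singularity is forced.

\begin{lma}\label{balllma}
Suppose that $\rho\in\mathcal P_1(\RR^d)$ is not carried by a hyperplane. Then there is $\varepsilon>0$ such that $\alpha\cx\rho$ for every probability measure $\alpha$ on $\EE[\rho]+\bar B_\varepsilon$ with $\EE[\alpha]=\EE[\rho]$.
\end{lma}
\begin{proof}
Assume $\EE[\rho]=0$. For large $R$ the matrix $\Lambda\coloneqq\int_{\bar B_R}yy^T\dd\rho$ is invertible. Set $\chi(y)\coloneqq\Lambda^{-1}\big(y\mathbf 1_{\bar B_R}(y)-\int_{\bar B_R}y'\,\dd\rho(y')\big)$. For $|x|\leq1/\|\chi\|_\infty$, the measure $(1+\langle x,\chi\rangle)\rho$ is a probability measure with barycenter $x$. Its average over $x\sim\alpha$ is $\rho$.
\end{proof}

\begin{prop}\label{smallMprop}
Let $\Omega=\RR^d$, $M\leq1$, and let $\mu_1,\dots,\mu_N\in\mathcal P_p(\RR^d)$ be absolutely continuous. Then there is an absolutely continuous weak centroid.
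\end{prop}
\begin{proof}
If $M=0$, the $\hat\mu_j$ are absolutely continuous and have a common barycenter. By Lemma \ref{balllma} and Theorem \ref{intervalthm}, the uniform measure on a small ball around it is a weak centroid.

If $M=1$, then $\check\mu_1$ satisfies \eqref{interval} and is a weak centroid. Let $X\sim\mu_1$ and $Z\coloneqq T_1(X)$, so that $\T_p(\check\mu_1|\mu_1)=\EE|X-Z|^p$. Let $(Z,Y_j)$ be optimal for $\T_p(\mu_j|\check\mu_1)$ and write $\EE[Y_j|Z]=Z-u_j(Z)$. For every $Z'\in L^p$, the cost of the law of $Z'$ in \eqref{wc} is at most
\[
\lambda_1\EE|X-Z'|^p+\sum_j\lambda_j\EE\big|Z'-\EE[Y_j|Z]\big|^p,
\]
with equality for $Z'=Z$. Minimizing pointwise gives
\[
X=\Psi(Z),\qquad\Psi(z)\coloneqq z+\nabla c^*\Big(\sum_j\tfrac{\lambda_j}{\lambda_1}\nabla c(u_j(z))\Big).
\]

For $z,z'$ in a set of full measure, put $u=u_j(z)$, $u'=u_j(z')$ and $w=\nabla c(u)-\nabla c(u')$. Lemma \ref{forwardlma}(1) gives $\langle w,u-u'\rangle\leq\langle w,z-z'\rangle$. The elementary inequality $\langle w,u-u'\rangle\geq c_p|w||u-u'|$, with $c_p>0$, then shows that $u_j$ is Lipschitz on this set.

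As in \cite{bfr}, we now split the space according to where the cost degenerates. The maps $\nabla c$ and $\nabla c^*$ are Lipschitz on $\{0\}$ and on each dyadic annulus. So $\Psi$ is Lipschitz on each of countably many pieces, and it maps null sets to null sets. Since $X$ is absolutely continuous, so is $Z$.
\end{proof}

\section{The dimension of maximal weak centroids}
\begin{thm}\label{mainthm}
Let $\mu_1,\dots,\mu_N\in\mathcal P_p(\Omega)$, let the upper marginals be absolutely continuous, and let $\bar\nu$ be a maximal weak centroid. With $K,k$ from \eqref{k}, the following hold.
\begin{enumerate}
\item $\bar\nu(A)=0$ for every Borel set $A\subseteq\inter\Omega$ with $\mathcal H^k(A)=0$.
\item If the upper marginals have densities bounded by $L$ and supports of diameter at most $D$, then for all $x\in\RR^d$ and $r>0$,
\[
\bar\nu\big(B(x,r)\cap\inter\Omega\big)\leq C_dKLD^{d-k}r^k.
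\]
\end{enumerate}
\end{thm}

\begin{rmk}
Suppose that the martingale from $\bar\nu$ to $\hat\mu_j$ moved along a fixed subspace $V_j$. A direction common to all $V_j$ could be used to spread $\bar\nu$ further, so maximality suggests $\bigcap_jV_j=\{0\}$. Then some $V_j$ has codimension at least $k$, and the projection of $\bar\nu$ along it is absolutely continuous. In reality the subspaces depend on the starting point, possibly in a very irregular way (see Remark \ref{wildrmk}). We replace them by the convex bodies \eqref{sigma}, which admit a Vitali-type covering.
\end{rmk}

Fix $t,D>0$ and put $R_d\coloneqq4(d+2)$. For a convex Lipschitz function $g:\RR^d\to\RR$ define
\begin{equation}\label{sigma}
\Sigma_g(z)\coloneqq\big\{u\in\bar B_D:\ g(z+u)+g(z-u)-2g(z)\leq t\big\}.
\end{equation}
This is a symmetric convex body, and it contains a ball whose radius does not depend on $z$. It is unchanged if an affine function is added to $g$. Its John ellipsoid $\mathcal E$ satisfies $\mathcal E\subseteq\Sigma_g(z)\subseteq\sqrt d\,\mathcal E$. We call $\Sigma_g(z)$ \textit{$r$-thin} if at least $k$ semi-axes of $\mathcal E$ have length at most $r$.

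\begin{lma}\label{martingalelma}
Let $\xi$ be an integrable random vector with $\EE\xi=0$ and $\EE g(z+\xi)\leq g(z)+t$. Then
\[
\PP\big(\xi\in R_d\Sigma_g(z)\big)+\PP(|\xi|>D)\geq\tfrac12.
\]
\end{lma}
\begin{proof}
We may assume $z=0$ and $g\geq g(0)=0$. Let $n$ be the gauge of the convex set $\{g\leq t\}$. It is sublinear and $n\leq1+g/t$, so $\EE n(\xi)\leq2$.

The mean of $(\xi,n(\xi),n(-\xi))\in\RR^{d+2}$ lies in the convex cone generated by the vectors $(u,n(u),n(-u))$. By Carath\'eodory's theorem there are $u_1,\dots,u_{d+2}$ with
\[
\sum_lu_l=0,\qquad\sum_ln(\pm u_l)=\EE n(\pm\xi).
\]
Since $n(-u_l)\leq\sum_{m\neq l}n(u_m)$, we obtain $\EE n(-\xi)\leq(d+1)\EE n(\xi)$.

By Markov's inequality, $u\coloneqq\xi/R_d$ satisfies $n(u)+n(-u)\leq1$ with probability at least $\frac12$. On this event $g(u)+g(-u)\leq t\,n(u)+t\,n(-u)\leq t$. If also $|\xi|\leq D$, then $u\in\Sigma_g(0)$.
\end{proof}

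\begin{lma}\label{coverlma}
Let $0<r\leq D$ and let $A\subseteq B(x,r)$ be such that $\Sigma_g(z)$ is $r$-thin for all $z\in A$. Then $\bigcup_{z\in A}(z+R_d\Sigma_g(z))$ is contained in a compact set of volume at most $C_dD^{d-k}r^k$.
\end{lma}
\begin{proof}
Write $\Sigma=\Sigma_g$. We first show
\begin{equation}\label{engulf}
w\in z+\tfrac14\Sigma(z)\quad\Longrightarrow\quad\tfrac14\Sigma(z)\subseteq\Sigma(w).
\end{equation}
Normalize $g\geq g(z)=0$. Then $g\leq t$ on $z+\Sigma(z)$, hence $g\leq t/2$ on $z+\frac12\Sigma(z)$. The latter set contains $w\pm u$ for all $u\in\frac14\Sigma(z)$, and \eqref{engulf} follows.

If $w\in z+\frac1{16}\Sigma(z)$, then \eqref{engulf} gives $z\in w+\frac14\Sigma(w)$. A second application yields $\frac14\Sigma(z)\subseteq\Sigma(w)\subseteq4\Sigma(z)$. Consequently, if $z+\frac1{16}\Sigma(z)$ meets $z'+\frac1{16}\Sigma(z')$, then $\Sigma(z)\subseteq16\Sigma(z')$ and $z-z'\in2\Sigma(z')$.

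Choose a maximal family of points $z_m\in A$ for which the sets $z_m+\frac1{16}\Sigma(z_m)$ are disjoint. This family is finite, and by the above
\[
\bigcup_{z\in A}\big(z+R_d\Sigma(z)\big)\subseteq\bigcup_m\big(z_m+(2+16R_d)\Sigma(z_m)\big).
\]
The sets $z_m+\frac1{16}(\Sigma(z_m)\cap\bar B_r)$ are disjoint subsets of $B(x,2r)$, so
\[
\sum_m|\Sigma(z_m)\cap\bar B_r|\leq C_dr^d.
\]
Let $a_1,\dots,a_d\leq D$ be the semi-axes of the John ellipsoid of $\Sigma(z_m)$. The coaxial ellipsoid with semi-axes $\min(a_l,r)$ lies in $\Sigma(z_m)\cap\bar B_r$, and at most $d-k$ of the $a_l$ exceed $r$. Hence
\[
|\Sigma(z_m)|\leq d^{d/2}(D/r)^{d-k}\,|\Sigma(z_m)\cap\bar B_r|.
\]
Summing over $m$ completes the proof.
\end{proof}

\begin{prop}\label{mainprop}
Let $\rho_{M+1},\dots,\rho_N\in\mathcal P_1(\RR^d)$, and let $\nu$ be maximal in convex order among the measures in $\mathcal P_1(\Omega)$ that are dominated by all $\rho_j$. Let $(Z,Y_j)$ be martingale couplings of $\nu$ and $\rho_j$. If a Borel set $A\subseteq\inter\Omega$ is covered by countably many open balls of radii $r_l\leq D$, then
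\begin{equation}\label{mainest}
\nu(A)\leq2\sum_j\Big[\omega_{\rho_j}\Big(C_dD^{d-k}\sum_lr_l^k\Big)+\PP\big(|Y_j-Z|>D\big)\Big].
\end{equation}
\end{prop}
\begin{proof}
By inner regularity we may assume that $A$ is compact and that the cover is finite. Choose $r_0>0$ with $r_0\leq\min_lr_l$ and $\Omega_0\coloneqq\conv(A)+\bar B_{r_0}\subseteq\Omega$. Let $\kappa^j_z$ be the law of $Y_j$ given $Z=z$, chosen with barycenter $z$ for every $z$. Fix $t>0$ so small that $\eta\coloneqq\sqrt{(K+2)t/2}<r_0$.

(1) \textit{An approximate certificate of maximality.}
Let $\alpha\coloneqq\nu|_A$ and $\beta_j\coloneqq\int_A\kappa_z^j\,\dd\nu(z)$. If a measure $\alpha'$ on $\Omega_0$ satisfies $\alpha\cx\alpha'\cx\beta_j$ for all $j$, then $\nu\cx\nu-\alpha+\alpha'\cx\rho_j$. Maximality forces $\alpha'=\alpha$. For convex Lipschitz functions $f,g_j$ consider
\[
\mathcal L\coloneqq\int\big(|x|^2+f\big)\,\dd(\alpha'-\alpha)+\sum_j\int g_j\,\dd(\beta_j-\alpha'),
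\]
where $\alpha'$ ranges over the compact convex set of non-negative measures on $\Omega_0$ of mass $\nu(A)$. The infimum of $\mathcal L$ over $f,g_j$ is $0$ for $\alpha'=\alpha$ and $-\infty$ otherwise. By the minimax theorem \cite{sion}, we can choose $f,g_j$ with $\max_{\alpha'}\mathcal L\leq t^2$.

Put $h\coloneqq\sum_jg_j-f-|x|^2$ and add a constant to $f$ so that $\min_{\Omega_0}h=0$. The bound on $\max_{\alpha'}\mathcal L$ then reads
\[
\int_A\Big[h(z)+\sum_j\Big(\int g_j\,\dd\kappa_z^j-g_j(z)\Big)\Big]\,\dd\nu(z)\leq t^2.
\]
Each of the $K+1$ terms in the bracket is non-negative. Let $A_t\subseteq A$ be the set where the bracket is at most $t$. Then $\nu(A\setminus A_t)\leq t$.

(2) \textit{One of the bodies is thin.}
Let $z\in A_t$ and $u\in\bigcap_j\Sigma_{g_j}(z)$ with $|u|\leq r_0$. Take second differences in $\sum_jg_j=h+f+|x|^2$. Since $h(z\pm u)\geq0$, $h(z)\leq t$ and $f$ is convex, we get
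\[
Kt\geq-2t+2|u|^2,
\]
that is, $|u|\leq\eta$. As $\eta<r_0$, convexity gives $\bigcap_j\Sigma_{g_j}(z)\subseteq\bar B_\eta$.

Suppose that no $\Sigma_{g_j}(z)$ is $\eta$-thin. For each $j$, the semi-axes longer than $\eta$ then span a subspace of codimension at most $k-1$. Because $K(k-1)<d$, these subspaces share a line. This line contains a vector of $\bigcap_j\Sigma_{g_j}(z)$ longer than $\eta$, a contradiction. So for each $z\in A_t$ there is $j$ such that $\Sigma_{g_j}(z)$ is $\eta$-thin.

(3) \textit{Covering.}
Apply Lemma \ref{coverlma} in each ball of the cover. For each $j$ this gives a compact set $A^j$ with $|A^j|\leq C_dD^{d-k}\sum_lr_l^k$ that contains $z+R_d\Sigma_{g_j}(z)$ whenever $z\in A_t$ and $\Sigma_{g_j}(z)$ is $\eta$-thin. By step (2) and Lemma \ref{martingalelma},
\[
\sum_j\Big[\kappa_z^j(A^j)+\kappa_z^j\big(\{y:|y-z|>D\}\big)\Big]\geq\tfrac12\qquad\text{for all }z\in A_t.
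\]
Integrating against $\nu$ bounds $\nu(A_t)$ by the right-hand side of \eqref{mainest}. Finally let $t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
By Theorem \ref{intervalthm}, $\bar\nu$ satisfies the hypothesis of Proposition \ref{mainprop} with $\rho_j=\hat\mu_j$, and $\omega_{\hat\mu_j}\leq\omega_{\mu_j}$. For (1), let first $\sum_lr_l^k\to0$ and then $D\to\infty$ in \eqref{mainest}. For (2) with $r\leq D$, use a single ball and the couplings from Theorem \ref{intervalthm}, for which $|\hat Y_j-Z|\leq D$. For $r>D$ the claim follows from $1\leq L|\supp\mu_N|\leq C_dLD^d$.
\end{proof}

\begin{rmk}\label{wildrmk}
Absolute continuity cannot be replaced by full Hausdorff dimension. Let $\Omega=\RR^d$, $d\geq3$, $M=0$ and $K=2$, so that $k\geq2$. Let $T$ be uniform on $[0,1]$. Define $v(T)\in[1,2]^{d-1}$ by letting the $m$-th binary digit of its $l$-th coordinate be the $(dm+l)^2$-th digit of $T$. Let $v'$ be $v$ with the sign of the first coordinate reversed.

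With a fair independent sign, let $\mu_1,\mu_2$ be the laws of $(T,\pm v(T))$ and $(T,\pm v'(T))$. They give mass at most $2^{-dn+\sqrt n}$ to dyadic cubes of side $2^{-n}$, so they vanish on all sets of dimension less than $d$. Yet the one-dimensional law of $(T,0)$ is a maximal weak centroid. Indeed, for any measure between it and $\mu_1,\mu_2$, the martingale couplings preserve the first coordinate. The remaining coordinates then lie in $[-v(T),v(T)]\cap[-v'(T),v'(T)]=\{0\}$.
\end{rmk}

\section{Singular weak centroids}
In this section $d,M,K\geq2$, so that $1\leq k\leq d-1$. We first construct the centroid and then the marginals. The problem \eqref{wc} is compatible with translations and dilations, so we may assume that $\inter\Omega$ contains the supports of all the measures constructed below.

\subsection{The construction}\label{constructionsec}
Let $P\subset\RR^d$ be a $d$-dimensional simplex with support function $s_P$. The letter $v$ denotes its vertices and $F$ its faces of dimension $d-k$. Let $U_F$ be the linear space parallel to $F$. Let $N_F$ be the set of $w$ for which $\langle w,\cdot\rangle$ is maximized over $P$ exactly on $F$. This is a relatively open cone in the $k$-dimensional space $U_F^\perp$.

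For each $F$ choose a probability measure $\sigma_F^0$ with $k+1$ affinely independent atoms in $N_F$. Let $S_v$ be the finite set $\bigcup_{F\ni v}(v+\supp\sigma_F^0)$, and let $m_v$ be the average of $v+\EE[\sigma_F^0]$ over the faces $F\ni v$. Since $\bigcap_{F\ni v}U_F=\{0\}$, the spaces $U_F^\perp$ with $F\ni v$ span $\RR^d$. So $m_v$ is a surjective affine function of the weights of the atoms. For generic weights, no $m_v$ lies in a proper affine subspace spanned by points of $S_v$. We fix such weights.

Next choose an orthogonal decomposition $\RR^d=\bigoplus_jE_j$ with $\dim E_j\leq k$, where some $E_j$ may be $\{0\}$. After a generic rotation,
\begin{equation}\label{transversal}
E_j\cap U_F=\{0\}\qquad\text{for all }j\text{ and }F.
\end{equation}
Let $\pi_j$ be the orthogonal projection onto $E_j$. By \eqref{transversal} it maps each $U_F^\perp$ onto $E_j$. Choose a full-dimensional simplex $P_j$ in $E_j^\perp$ whose relative interior contains the compact set $L_j\coloneqq(\id-\pi_j)\bigcup_v(S_v+\bar B_1)$.

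For small $\varepsilon\in(0,1)$, the following two properties hold.
\begin{itemize}
\item[(P1)] No probability measure on $S_v+\bar B_\varepsilon$ with barycenter in $m_v+\bar B_\varepsilon$ is carried by a hyperplane.
\item[(P2)] No probability measure on the closed $\varepsilon$-neighbourhood in $E_j^\perp$ of the vertices of $P_j$, with barycenter in $L_j$, is carried by a hyperplane of $E_j^\perp$.
\end{itemize}
Both follow by compactness, because they hold for $\varepsilon=0$. Let $\sigma_F$ be the convolution of $\sigma_F^0$ with a smooth centered density on $U_F^\perp\cap\bar B_\varepsilon$. We take $\varepsilon$ small enough that $\supp\sigma_F\subset N_F$.

Now draw a face $\mathbf F$ uniformly. Given $\mathbf F$, draw independently $\mathbf w\sim\sigma_{\mathbf F}$ and a uniform vertex $\mathbf v$ of $\mathbf F$. We define
\begin{equation}\label{nu0}
Z\coloneqq\mathbf v+\mathbf w,\qquad\nu_0\coloneqq\mathrm{law}(Z),\qquad\Gamma\coloneqq\supp\nu_0.
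\end{equation}
The set $\Gamma$ lies in finitely many affine $k$-planes. Each $z\in\Gamma$ has a unique representation $z=v+w$ with $v\in F$ and $w\in\supp\sigma_F$, because $v$ is the point of $P$ nearest to $z$. The points with a given $v$ form a set $\Gamma_v\subseteq S_v+\bar B_\varepsilon$, and $\EE[Z|\mathbf v]=m_{\mathbf v}$.

Define the convex functions
\[
\varphi(x)\coloneqq\max_{w\in\bigcup_F\supp\sigma_F}\big\{\langle w,x\rangle-\tfrac12|w|^2-s_P(w)\big\},\qquad
\psi(x)\coloneqq\max_v\big\{\langle v,x\rangle-\tfrac12|v|^2\big\}.
\]
Completing the square gives
\begin{equation}\label{H}
H(x)\coloneqq\tfrac12|x|^2-\varphi(x)-\psi(x)=\min_{v,w}\big\{\tfrac12|x-v-w|^2+s_P(w)-\langle w,v\rangle\big\}.
\end{equation}
So $H\geq0$, with equality exactly on $\Gamma$. At $z=v+w\in\Gamma$, every pair of maximizers for $\varphi$ and $\psi$ attains the minimum in \eqref{H}. The maximizers are therefore unique, and
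\begin{equation}\label{gradients}
\nabla\varphi(z)=w,\qquad\nabla\psi(z)=v.
\end{equation}
It follows that $w$ is a subgradient of $\varphi$ throughout $w+F$, and that $v$ is a subgradient of $\psi$ throughout $\conv\Gamma_v$.

The marginals are built from the following random variables.
\begin{itemize}
\item $\check X_1\coloneqq\mathbf w+\mathbf y$. Given $\mathbf F$, the point $\mathbf y$ is independent of $\mathbf w$ and has a smooth density, compactly supported in the relative interior of $\mathbf F$, whose mean is the center of $\mathbf F$. Choosing a vertex according to the barycentric coordinates of $\mathbf y$ gives a martingale coupling with $\nu_0$.
\item $\check X_2=\dots=\check X_M\coloneqq m_{\mathbf v}+\zeta$. Here $\zeta$ is independent and has a smooth centered density on a small ball inside $\bar B_\varepsilon$. By (P1) and Lemma \ref{balllma}, we can arrange that the law of $m_v+\zeta$ is dominated by the law of $Z$ given $\mathbf v=v$. In particular $\check X_2\in\conv\Gamma_{\mathbf v}$.
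\item $\hat Y_j\coloneqq\pi_jZ+\mathbf v_j+\zeta_j$. Here $\mathbf v_j$ is a random vertex of $P_j$ with $\EE[\mathbf v_j|Z]=Z-\pi_jZ$, and $\zeta_j$ is independent with a smooth centered density on $E_j^\perp\cap\bar B_\varepsilon$.
\end{itemize}
By construction $\mathrm{law}(\check X_i)\cx\nu_0\cx\mathrm{law}(\hat Y_j)$, and
\begin{equation}\label{tight}
\EE\varphi(\check X_1)=\EE\varphi(Z),\qquad\EE\psi(\check X_2)=\EE\psi(Z),\qquad\pi_j\hat Y_j=\pi_jZ.
\end{equation}
For $0\leq\tau<\min_j\lambda_j$, set $a_1\coloneqq\tau/\lambda_1$, $a_i\coloneqq\tau/((M-1)\lambda_i)$ for $i\geq2$, and $a_j\coloneqq\tau/\lambda_j$. We define
\begin{equation}\label{data}
\begin{gathered}
\mu_1^\tau\coloneqq\mathrm{law}(\check X_1+a_1\mathbf w),\qquad
\mu_i^\tau\coloneqq\mathrm{law}(\check X_i+a_i\mathbf v)\quad(i\geq2),\\
\mu_j^\tau\coloneqq\mathrm{law}(\hat Y_j-a_j\pi_jZ).
\end{gathered}
\end{equation}
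All these measures have smooth, compactly supported densities. For $\mu_1^\tau$ this holds because $\RR^d=U_F\oplus U_F^\perp$. For $\mu_j^\tau$ it holds because $\pi_j$ maps each $U_F^\perp$ onto $E_j$ and the law of $\mathbf v_j$ given $Z$ is affine in $Z$.

\subsection{Sharpness and stability}
\begin{thm}\label{examplethm}
Let $d,M,K\geq2$. There are probability measures $\mu_1,\dots,\mu_N$ with densities in $C_c^\infty(\inter\Omega)$ whose weak centroid is unique and is supported on a compact subset of $\inter\Omega$ contained in finitely many affine planes of dimension $k$. The same measures work for all $p\in(1,\infty)$ and all weights.
\end{thm}
\begin{proof}
Take the measures \eqref{data} with $\tau=0$. Then $\nu_0$ from \eqref{nu0} has cost zero, so every weak centroid $\nu$ satisfies $\mu_i^0\cx\nu\cx\mu_j^0$ for all $i,j$. By \eqref{tight},
\[
\int\varphi\,\dd\nu\geq\int\varphi\,\dd\nu_0,\quad\int\psi\,\dd\nu\geq\int\psi\,\dd\nu_0,\quad\int|\pi_jx|^2\,\dd\nu\leq\int|\pi_jx|^2\,\dd\nu_0.
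\]
Since $\sum_j|\pi_jx|^2=|x|^2$, this yields $\int H\,\dd\nu\leq\int H\,\dd\nu_0=0$. Therefore $\nu$ is supported on $\Gamma$, and the inequalities above are equalities.

Let $(\check X_1,Z')$ be a martingale coupling of $\mu_1^0$ and $\nu$. The vector $\mathbf w\in\partial\varphi(\check X_1)$ is a function of $\check X_1$. Hence the non-negative variable $\varphi(Z')-\varphi(\check X_1)-\langle\mathbf w,Z'-\check X_1\rangle$ has mean zero, and $\mathbf w\in\partial\varphi(Z')$ almost surely. By \eqref{gradients}, $Z'$ is a vertex of the simplex $\mathbf w+\mathbf F$. Its conditional law is then determined by its barycenter $\check X_1$, so $\nu=\nu_0$.
\end{proof}

\begin{cor}\label{classcor}
Let $\Omega=\RR^d$, $p\in(1,\infty)$ and $K\geq1$, and fix the weights. Let $s$ be the largest number such that all absolutely continuous $\mu_1,\dots,\mu_N\in\mathcal P_p(\RR^d)$ have a weak centroid that vanishes on $\mathcal H^s$-null sets. Then $s=d$ for $M\leq1$, and $s=\lceil d/K\rceil$ for $M\geq2$. In particular, an absolutely continuous weak centroid exists for all such data if and only if $M\leq1$, $K=1$ or $d=1$.
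\end{cor}
\begin{proof}
For $M\leq1$ use Proposition \ref{smallMprop}. For $M\geq2$, Lemma \ref{existlma} and Theorem \ref{mainthm} give $s\geq k$. If $K=1$ or $d=1$, then $k=d$. Otherwise $k<d$, and Theorem \ref{examplethm} gives $s\leq k$.
\end{proof}

The data in Theorem \ref{examplethm} satisfy exact order relations, so one might hope that the singularity disappears for generic data. This is not the case. We call a set \textit{countably $k$-rectifiable} if it is contained in countably many Lipschitz images of $\RR^k$.

\begin{thm}\label{stablethm}
Let $p=2$, let $\Omega$ be compact, let $d,M,K\geq2$, and fix the weights. There are probability measures $\mu_1,\dots,\mu_N$ with densities in $C_c^\infty(\inter\Omega)$ and $\delta>0$ with the following property. If $\mu_1',\dots,\mu_N'\in\mathcal P_2(\Omega)$ satisfy $\|\mu_l'-\mu_l\|_{\mathrm{TV}}<\delta$ for all $l$, then every weak centroid of $\mu_1',\dots,\mu_N'$ gives mass at least $\delta$ to a countably $k$-rectifiable subset of $\inter\Omega$.
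\end{thm}

So no data in this neighbourhood have an absolutely continuous weak centroid. For absolutely continuous data in it, Theorem \ref{mainthm} shows that the smallest Hausdorff dimension of an interior set charged by a maximal weak centroid is exactly $k$.

\begin{rmk}
The proof, given in the appendix, uses the measures \eqref{data} with $\tau>0$. After a perturbation, (P1) and (P2) still force the optimal dual potentials to be affine on large sets. For the lower marginals, this confines the gradient of the combined potential $G$ to a $k$-rectifiable set. For the upper marginals, it turns curvature of the first potential in $k$ directions into curvature of $G$ in all directions. This allows us to invert $\nabla G$.
\end{rmk}

\section{Appendix}
Throughout the appendix $p=2$, $\Omega$ is compact and $M\geq1$.

\subsection{Optimality conditions}
For convex $f:\RR^d\to\RR$, let $\prox_f(x)$ be the minimizer in the definition of $Qf(x)$. Recall that $Qf$ is convex and that $\nabla Qf=\id-\prox_f$ is $1$-Lipschitz. Moreover, $w\in\partial f(y)$ if and only if $\nabla Qf(y+w)=w$. For $x\in\Omega$ and $\kappa\in\mathcal P_2(\Omega)$ set
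\[
e_f(x,\kappa)\coloneqq\tfrac12|x-\EE[\kappa]|^2+\int f\,\dd\kappa-Qf(x).
\]
This function is continuous. Jensen's inequality and strong convexity give
\begin{equation}\label{egap}
e_f(x,\kappa)\geq\tfrac12|\EE[\kappa]-\prox_f(x)|^2+\Big(\int f\,\dd\kappa-f(\EE[\kappa])\Big)\geq0.
\end{equation}
In particular, $e_f(x,\kappa)=0$ implies
\begin{equation}\label{ezero}
x-\EE[\kappa]=\nabla Qf(x)\in\partial f(y)\qquad\text{for all }y\in\conv\supp\kappa.
\end{equation}

For convex functions $f_i,g_j$ on $\RR^d$ define
\[
J\coloneqq\sum_i\lambda_i\int Qf_i\,\dd\mu_i-\sum_j\lambda_j\int g_j\,\dd\mu_j,\qquad
h\coloneqq\sum_j\lambda_jQg_j-\sum_i\lambda_if_i.
\]
Given a weak centroid, let $Z$ have this law, and glue optimal couplings $(X_i,Z)$ and $(Z,Y_j)$. Let $\kappa_i$ be the law of $Z$ given $X_i$, and $\kappa_j$ the law of $Y_j$ given $Z$. Expanding the definitions gives
\begin{equation}\label{gap}
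\tfrac12\wC-J=\sum_i\lambda_i\EE\,e_{f_i}(X_i,\kappa_i)+\sum_j\lambda_j\EE\,e_{g_j}(Z,\kappa_j)+\EE\,h(Z).
\end{equation}

\begin{lma}\label{duallma}
There are convex $f_i,g_j$, with Lipschitz constant at most $\diam\Omega$, such that $h\geq0$ on $\Omega$ and $J=\frac12\wC$. For these functions, all terms on the right of \eqref{gap} vanish.
\end{lma}
\begin{proof}
Let $D\coloneqq\diam\Omega$. For convex $f$, the function $\tilde f(y)\coloneqq\min_{y'\in\Omega}\{f(y')+D|y-y'|\}$ is convex and $D$-Lipschitz. On $\Omega$ it satisfies $\tilde f\leq f$ and
\[
Q\tilde f(x)=\min_{y'\in\Omega}\{f(y')+\tfrac12|x-y'|^2\}\geq Qf(x).
\]
So for measures on $\Omega$, the supremum in Theorem \ref{dualthm} can be restricted to the convex $D$-Lipschitz functions vanishing at $0$. These form a convex set that is compact for locally uniform convergence. Thus
\[
\tfrac12\wC=\min_\nu\max_{f_i,g_j}\Big\{J+\int h\,\dd\nu\Big\}.
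\]
The expression in braces is continuous, affine in $\nu$ and concave in $(f_i,g_j)$. By the minimax theorem, $\frac12\wC=\max\{J+\min_\Omega h\}$. Add a constant to $f_1$ to make $\min_\Omega h=0$.
\end{proof}

\subsection{Proof of Theorem \ref{stablethm}}
Fix $0<\tau<\min_j\lambda_j$ and let $\mu_l\coloneqq\mu_l^\tau$ be the measures \eqref{data}. Let $\mu_l^n\to\mu_l$ in total variation, and let $\nu^n$ be any weak centroid of $\mu_1^n,\dots,\mu_N^n$. It suffices to find $\delta_0>0$, independent of these sequences, such that $\nu^n$ gives mass at least $\delta_0-o(1)$ to a countably $k$-rectifiable subset of $\inter\Omega$. From step (2) on, $Z,X_i,\kappa_i,\kappa_j$ are the objects in \eqref{gap} for the $n$-th problem.

\begin{proof}
(1) \textit{Potentials for the unperturbed data.}
Set
\[
f_1^0\coloneqq a_1\varphi,\qquad f_i^0\coloneqq a_i\psi\quad(i\geq2),\qquad g_j^0(x)\coloneqq\frac{a_j}{2(1-a_j)}|\pi_jx|^2.
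\]
Then $Qg_j^0=\frac{a_j}2|\pi_jx|^2$, and the associated function $h$ equals $\tau H$. We have $a_1\mathbf w\in\partial f_1^0(\check X_1)$ and $a_i\mathbf v\in\partial f_i^0(\check X_i)$ for $i\geq2$. Together with \eqref{tight}, the couplings from Section \ref{constructionsec} give
\[
\tfrac12\T_2(\nu_0|\mu_i)\leq\int Qf_i^0\,\dd\mu_i-\int f_i^0\,\dd\nu_0,\qquad
\tfrac12\T_2(\mu_j|\nu_0)\leq\int Qg_j^0\,\dd\nu_0-\int g_j^0\,\dd\mu_j.
\]
Since $\int H\,\dd\nu_0=0$, half the cost of $\nu_0$ is at most the value $J$ of these potentials. Both quantities are continuous in the data. So if we apply \eqref{gap} to the $n$-th problem with the potentials $f_i^0,g_j^0$, each non-negative term on the right tends to zero.

(2) \textit{The conditional laws.}
By step (1), the non-negative random variables
\begin{gather*}
e_{f_i^0}(X_i,\kappa_i)+\int H\,\dd\kappa_i+\dist(X_i,\supp\mu_i),\\
e_{g_j^0}(Z,\kappa_j)+H(Z)+\int\dist(y,\supp\mu_j)\,\dd\kappa_j(y)
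\end{gather*}
tend to zero in mean. They are continuous functions of $(X_i,\kappa_i)$ and $(Z,\kappa_j)$ on the compact space $\Omega\times\mathcal P_2(\Omega)$. Hence these pairs approach the zero sets of the functions in probability. By \eqref{ezero} and \eqref{gradients}, a pair $(x,\kappa)$ in the respective zero set has the following form.
\begin{itemize}
\item For $i=1$, we have $x=(1+a_1)w+y$ with $w\in\supp\sigma_F$ and $y$ in the relative interior of $F$. The measure $\kappa$ has barycenter $w+y$ and lives on the vertices of $w+F$. Its covariance matrix has range $U_F$.
\item For $i\geq2$, the measure $\kappa$ lives on some $\Gamma_v$ and has barycenter in $m_v+\bar B_\varepsilon$. By (P1) its covariance matrix is invertible.
\item For $j$, we have $x\in\Gamma$ and $\EE[\kappa]=x-a_j\pi_jx$, and $\pi_j$ is constant on $\supp\kappa\subseteq\supp\mu_j$. By (P2) the covariance matrix of $\kappa$ has range $E_j^\perp$.
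\end{itemize}
On these compact sets the non-zero eigenvalues of the covariance matrices are bounded below. The range of a covariance matrix is the direction space of the affine hull of the support. So, with probability $1-o(1)$, the following hold:
\begin{itemize}
\item[(a)] $Z\in\inter\Omega$;
\item[(b)] $\conv\supp\kappa_i$ has non-empty interior for $i\geq2$;
\item[(c)] the direction spaces of $\supp\kappa_1$ and $\supp\kappa_j$ contain subspaces $U'$ and $V_j'$ that have the same dimensions as some $U_F$ and as $E_j^\perp$, and are $o(1)$-close to them.
\end{itemize}
Put $E_j'\coloneqq\bigcap_{l>M,\,l\neq j}V_l'$. For large $n$, property (c) and \eqref{transversal} imply
\begin{equation}\label{newtransversal}
\RR^d=\bigoplus_jE_j',\qquad V_j'=\bigoplus_{l>M,\,l\neq j}E_l',\qquad E_j'\cap U'=\{0\}.
\end{equation}

(3) \textit{Curvature of the first potential.}
Let $f_i,g_j$ be the optimal potentials of the $n$-th problem from Lemma \ref{duallma}. Almost surely $h(Z)=0$, $Z\in\supp\kappa_i$, and \eqref{ezero} holds for all pairs $(X_i,\kappa_i)$ and $(Z,\kappa_j)$. In particular $\nabla Qf_1(X_1)=X_1-\EE[\kappa_1]$. Step (1) and \eqref{egap} then show that $\nabla Qf_1-\nabla Qf_1^0\to0$ in $L^2(\mu_1^n)$.

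Fix a face $F$ and an open ball $O\subset F+N_F$ on which the density of $\mu_1$ is bounded below by a positive constant. On $O$, the Hessian $D^2Qf_1^0$ is $a_1/(1+a_1)$ times the orthogonal projection onto $U_F^\perp$. The maps $\nabla Qf_1$ are uniformly bounded and $1$-Lipschitz, and $\mu_1^n\to\mu_1$ in total variation. So they converge to $\nabla Qf_1^0$ weakly-$*$ in $W^{1,\infty}(O)$.

Minors of the derivative are continuous under this convergence \cite[Thm 8.20]{dacorogna}. Hence the $k\times k$ minor of $D^2Qf_1$ on $U_F^\perp$ converges weakly-$*$ to $(a_1/(1+a_1))^k$. This minor is bounded by one, so it is non-zero on a subset of $O$ of measure at least $(a_1/(1+a_1))^k|O|-o(1)$. There is therefore $\delta_0>0$, depending only on $\mu_1$, $a_1$ and $O$, such that with probability at least $\delta_0-o(1)$,
\begin{itemize}
\item[(d)] $\nabla Qf_1$ is differentiable at $X_1$, and $\Lambda\coloneqq D^2Qf_1(X_1)$ has rank at least $k$.
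\end{itemize}
From now on we fix a large $n$ and work on the event where (a)--(d) hold.

(4) \textit{The gradient lies in a rectifiable set.}
Let $w_i\coloneqq\nabla Qf_i(X_i)$. It is a subgradient of $f_i$ on $\conv\supp\kappa_i$, and in particular at $Z$. For $i\geq2$, property (b) shows that $w_i$ is the slope of $f_i$ on an open set. There are only countably many such slopes.

For $i=1$ we use the classical argument for singular sets of convex functions (compare \cite{alberti}). The map $\nabla Qf_1$ equals $w_1$ on the convex set $w_1+\conv\supp\kappa_1$, which has dimension at least $d-k$. This set meets a member of a fixed countable dense family of affine $k$-planes. So $w_1$ lies in the image of one of these planes under the Lipschitz map $\nabla Qf_1$. Altogether, $\sum_i\lambda_iw_i$ lies in a deterministic countably $k$-rectifiable set $\mathcal R$.

Let $G\coloneqq\sum_j\lambda_jQg_j$, a convex $C^1$ function, and define the non-negative convex functions
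\begin{align*}
b(u)&\coloneqq f_1(Z+u)-f_1(Z)-\langle w_1,u\rangle,\\
b_j(u)&\coloneqq Qg_j(Z+u)-Qg_j(Z)-\langle\nabla Qg_j(Z),u\rangle.
\end{align*}
By (a), the function $h=G-\sum_i\lambda_if_i$ has a local minimum at $Z$. Hence
\begin{equation}\label{contact}
\nabla G(Z)=\sum_i\lambda_iw_i\in\mathcal R,\qquad\sum_j\lambda_jb_j(u)\geq\lambda_1b(u)\quad\text{for small }u.
\end{equation}

(5) \textit{Quadratic growth of $G$.}
Let $\tilde f\geq0$ be $f_1$ minus its supporting affine function of slope $w_1$. It vanishes on $\conv\supp\kappa_1$, and $b(u)=\tilde f(Z+u)$. Using $\EE[\kappa_1]+u$ as a competitor for $Qf_1(X_1+u)$ gives
\begin{align*}
\tilde f(\EE[\kappa_1]+u)&\geq Qf_1(X_1+u)-Qf_1(X_1)-\langle w_1,u\rangle\\
&=\tfrac12\langle\Lambda u,u\rangle+o(|u|^2).
\end{align*}
The barycenter $\EE[\kappa_1]$ lies in the relative interior of $\conv\supp\kappa_1$. So the left side vanishes for small $u\in U'$, and (d) forces $\ker\Lambda=U'$. For the same reason, $\EE[\kappa_1]=\theta Z+(1-\theta)z'$ with $\theta\in(0,1)$ and $\tilde f(z')=0$. By convexity,
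\begin{equation}\label{bgrowth}
b(u)\geq\theta^{-1}\tilde f(\EE[\kappa_1]+\theta u)\geq\tfrac\theta2\langle\Lambda u,u\rangle+o(|u|^2).
\end{equation}

Similarly, use $\EE[\kappa_j]+u$ as a competitor for $Qg_j(Z+u)$. Together with \eqref{ezero}, this shows that $b_j(u)=0$ for small $u\in V_j'$.

For small $u\in E_j'$, all $b_l(u)$ with $l\neq j$ therefore vanish. Since $E_j'\cap\ker\Lambda=\{0\}$, \eqref{contact} and \eqref{bgrowth} give $b_j(u)\geq\gamma|u|^2$ for such $u$, with some $\gamma>0$. A general small $u$ decomposes as $\sum_ju_j$ with $u_j\in E_j'$ and $u_j-u\in V_j'$, by \eqref{newtransversal}. Then
\[
\tfrac\gamma4|u_j|^2\leq b_j(u_j/2)\leq\tfrac12b_j(u)+\tfrac12b_j(u_j-u)=\tfrac12b_j(u).
\]
Summing over $j$ shows that, for some integer $m\geq1$, the point $Z$ belongs to
\[
\mathcal Z_m\coloneqq\Big\{z\in\Omega:\ G(z+u)-G(z)-\langle\nabla G(z),u\rangle\geq\tfrac1m|u|^2\ \text{ for all }|u|\leq\tfrac1m\Big\}.
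\]

(6) \textit{Conclusion.}
If $z,z'\in\mathcal Z_m$ and $|z-z'|\leq1/m$, adding the two defining inequalities gives $|\nabla G(z)-\nabla G(z')|\geq\frac2m|z-z'|$. So $\mathcal Z_m$ splits into finitely many pieces on which $\nabla G$ has a Lipschitz inverse. Consequently the set
\[
\inter\Omega\cap\bigcup_m\mathcal Z_m\cap(\nabla G)^{-1}(\mathcal R)
\]
is countably $k$-rectifiable. By steps (2)--(5), it contains $Z$ with probability at least $\delta_0-o(1)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{agueh} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 43:904--924, 2011.
\bibitem{alberti} G.~Alberti. On the structure of singular sets of convex functions. \emph{Calc. Var. Partial Differential Equations}, 2:17--27, 1994.
\bibitem{acj} A.~Alfonsi, J.~Corbetta, and B.~Jourdain. Sampling of probability measures in the convex order by Wasserstein projection. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56:1706--1729, 2020.
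\bibitem{ags} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.
\bibitem{bfr} C.~Brizzi, G.~Friesecke, and T.~Ried. $p$-Wasserstein barycenters. \emph{Nonlinear Anal.}, 251, 2025.
\bibitem{bp} C.~Brizzi and L.~Portinale. On the $q$-integrability of $p$-Wasserstein barycenters. arXiv:2602.18293, 2026.
\bibitem{cd} L.~Caravenna and S.~Daneri. The disintegration of the Lebesgue measure on the faces of a convex function. \emph{J. Funct. Anal.}, 258:3604--3661, 2010.
\bibitem{ctf} E.~Cazelles, F.~Tobar, and J.~Fontbona. A novel notion of barycenter for probability distributions based on optimal weak mass transport. \emph{Adv. Neural Inf. Process. Syst.}, 34, 2021. arXiv:2102.13380.
\bibitem{dacorogna} B.~Dacorogna. \emph{Direct Methods in the Calculus of Variations}. Springer, second edition, 2008.
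\bibitem{dmt} H.~De March and N.~Touzi. Irreducible convex paving for decomposition of multidimensional martingale transport plans. \emph{Ann. Probab.}, 47:1726--1774, 2019.
\bibitem{elr} G.~Ewald, D.~G. Larman, and C.~A. Rogers. The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika}, 17:1--20, 1970.
\bibitem{gm} W.~Gangbo and R.~J. McCann. The geometry of optimal transportation. \emph{Acta Math.}, 177:113--161, 1996.
\bibitem{gkl} N.~Ghoussoub, Y.-H. Kim, and T.~Lim. Structure of optimal martingale transport plans in general dimensions. \emph{Ann. Probab.}, 47:109--164, 2019.
\bibitem{gj} N.~Gozlan and N.~Juillet. On a mixture of Brenier and Strassen theorems. \emph{Proc. Lond. Math. Soc.}, 120:434--463, 2020.
\bibitem{grst} N.~Gozlan, C.~Roberto, P.-M. Samson, and P.~Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.}, 273:3327--3405, 2017.
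\bibitem{kr} Y.-H. Kim and Y.~L. Ruan. Backward and forward Wasserstein projections in stochastic order. \emph{J. Funct. Anal.}, 286, 2024. arXiv:2110.04822.
\bibitem{krannich} F.~Krannich. Centroids for weak optimal transport with barycentric cost. arXiv:2609.17784, 2026.
\bibitem{macbeath} A.~M. Macbeath. A theorem on non-homogeneous lattices. \emph{Ann. of Math.}, 56:269--293, 1952.
\bibitem{sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8:171--176, 1958.
\bibitem{strassen} V.~Strassen. The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36:423--439, 1965.
\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.
\end{thebibliography}

\end{document}
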